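\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ghost}{\textsc{GhostLattice}}

\title{Equitable Lotteries for Facility Location in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how equitable a lottery over facility locations can be if it must be strategy proof in expectation. We measure equitability by the Gini index of expected utilities. On a line, this index can be made zero. We show that the Euclidean plane is different. With agents in a square and any fixed number $k$ of facilities in the plane, no unanimous and strategy proof mechanism achieves index zero once there are enough agents. Without unanimity, strategy proof mechanisms with index zero do no better, as the number of agents grows, than ignoring the reports. However, the unavoidable inequality falls very quickly with $k$. The best index that unanimous and strategy proof mechanisms can guarantee for every number of agents lies between $2^{-O(k^5)}$ and $2^{-\Omega(k^{1/8})}$. If agents' coordinates have $b$ bits, the number of facilities that such mechanisms need for index zero lies between $\Omega(b^{1/5})$ and $O(b^8)$.
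\end{abstract}

\section{Introduction}

Can a mechanism elicit sincere reports and also leave all participants equally well off? Walsh \cite{walsh} poses this question for facility location on an interval. He shows that no strategy proof mechanism approximates the optimal Gini index within any factor, and so turns to approximating its complement. Lotteries do not avoid this impossibility if we compute the index after the lottery is drawn.

However, agents decide whether to lie by looking at their \emph{expected} distance from a facility. It is natural to compare agents by the same quantity. Take Walsh's example of agents at $0$, $1/2$ and $1$. No single location treats them equally. But if we toss a coin between $0$ and $1$, each expects to travel exactly $1/2$. In fact, on a line, a strategy proof mechanism can equalize expected distances for any number of agents and facilities, while approximating well the maximum distance \cite{ft}.

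Most facilities are built on a map and not on a line. We therefore study the same question in the plane, and reach three conclusions.

First, with Euclidean distances and enough agents, \textbf{no fixed number of facilities} makes equal expected distances compatible with strategy proofness and unanimity. Geometry alone is not the obstacle, since with four facilities any two of these three properties are compatible. The impossibility holds for every $\ell_p$ distance with $1<p<\infty$, while one facility is enough for $p=1$ or $p=\infty$.

Second, dropping unanimity gains almost nothing. As the number of agents grows, a strategy proof mechanism that equalizes expected distances does \textbf{no better than ignoring the reports}. This holds on every profile, even one where all agents agree.

Third, \textbf{extra facilities reduce inequality faster than any polynomial}. For Euclidean distances, we design a unanimous and strategy proof mechanism with $O(Kb^8)$ facilities whose expected distances agree to within a factor $1+2^{-b}$. They agree exactly if agents' coordinates have $b$ bits. No agent ever travels further than the optimal maximum distance for $K$ facilities. Together with our lower bound, this shows that the best Gini index such mechanisms can guarantee with $k$ facilities is $2^{-k^{\Theta(1)}}$.

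\section{Facility Location}

There are $n$ agents at locations $x=(x_1,\dots,x_n)$ in a set $X$. This set is either the \emph{square} $[0,1]^2$, or the \emph{$b$-bit grid} $X_b=[0,1]^2\cap(2^{-b}\mathbb Z)^2$. Facilities can go anywhere in the plane. Distances are measured in an $\ell_p$ norm $\|\cdot\|$, which is Euclidean unless we say otherwise. We write $d(z,Y)$ for the distance from a point to a set. The notation $|\cdot|$ and the word ``disc'' always refer to the Euclidean norm.

A mechanism maps each profile $x$ to a lottery over $k$ facility locations $Y$, which need not be distinct. The expected distance from a point $z$ to its nearest facility is
\[ D_x(z)=\E\, d(z,Y). \]
We suppose that this is finite. It is a $1$-Lipschitz function of $z$.

A mechanism is \emph{strategy proof} iff $D_x(x_i)\le D_{(x_{-i},z)}(x_i)$ for all $x$, $i$ and $z\in X$, where $(x_{-i},z)$ replaces the report of agent $i$ by $z$. It is \emph{unanimous} iff $D_{(z,\dots,z)}(z)=0$ for all $z\in X$. It is \emph{anonymous} iff its lottery does not depend on the order of the reports. Its \emph{gap} is the supremum of $D_x(x_i)-D_x(x_j)$ over all $x$, $i$ and $j$. It is \emph{perfectly equitable} iff its gap is zero.

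We write $C$ and $c$ for large and small positive constants, which may change between occurrences and depend at most on $p$.

\section{Minimizing the Gini Index}

Distances within the square are at most $2$, so we give agent $i$ the expected utility $u_i=1-D_x(x_i)/2$. The Gini index of expected utilities is
\[ G=\frac{\sum_i\sum_j|u_i-u_j|}{2n\sum_i u_i}. \]
If the facilities are so remote that $\sum_i u_i\le0$, we set $G=1$.

We begin with two cases where perfect equitability is easy. The first uses the \textsc{Random-Corner} mechanism, which Barak and Talgam-Cohen \cite{btc} analyse for Euclidean distances.

\begin{theorem}\label{easy}
For $p\in\{1,\infty\}$, there is a unanimous, strategy proof and perfectly equitable mechanism with one facility. For any $p$, there is a perfectly equitable mechanism with four facilities that ignores the reports.
\end{theorem}
\begin{proof}
For $p=1$, choose each coordinate of the facility to be the least report $l$ or the greatest report $r$ in that coordinate, with equal probability. An agent with true coordinate $z$ expects to travel $(|z-l|+|z-r|)/2$ in this direction. If all are sincere, this is half the range of the true coordinates. If she lies, it is at least half the range of $\{z,l,r\}$, which is no smaller. The case $p=\infty$ follows as the two planes are isometric.

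For the second claim, shift $\mathbb Z^2$ by a uniform vector in $[0,1]^2$. The distance to this lattice has the same distribution at every point. Almost surely, four lattice points serve the whole square.
\end{proof}

With $k\ge4$ facilities, the optimal Gini index is therefore zero on every profile. A mechanism then has a bounded approximation ratio for the index only if it is perfectly equitable. Note also that we can make the second mechanism unanimous by changing it on unanimous profiles, at the cost of strategy proofness.

\section{A Fixed Number of Facilities}

In this section, $1<p<\infty$. Our plan is to start with all agents at one point, where a unanimous mechanism gives them distance zero. We then move agents out one at a time, so that their common expected distance barely rises. Eventually they are too spread out for $k$ facilities to serve them this well.

Perfect equitability and strategy proofness will force $D_x$ to be minimal at every agent. So $D_x$ rises slowly near an agent, unless a facility is likely to be close to her. To quantify this, let $\alpha=0.9\min(1,p-1)$. Define the \emph{toll} that a facility at $y$ puts on a step $h\ne0$ from a point $w$ by
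\[ \tau(w,h;y)=|h|\min\bigl\{1,\;(|h|/|w-y|)^\alpha\bigr\}. \]
There is a constant $A\ge1$ such that
\[ \|w+h-y\|+\|w-h-y\|-2\|w-y\|\le A\,\tau(w,h;y). \]
For $|h|\ge|w-y|/2$, this follows from the triangle inequality. For smaller $h$, it holds because the gradient of the norm is homogeneous of degree zero, and is $\alpha$-H\"older on any annulus about the origin. Applying it to the facility nearest $w$ gives
\begin{equation}\label{second}
D_x(w+h)+D_x(w-h)-2D_x(w)\le Ak\int\tau(w,h;y)\,d\mu_x(y),
\end{equation}
where $\mu_x$ is the distribution of a facility picked uniformly from the $k$ facilities in the lottery.

This suggests a game between a \emph{builder} and a \emph{blocker}. Initially a point $P$ is occupied. In each round, the blocker names a probability measure $\mu$ on the plane. The builder then picks an occupied point $w$ and a step $h$, pays $\int\tau(w,h;y)\,d\mu(y)$, and occupies $w+h$. Points stay occupied. The builder wants to reach a point $Q$.

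If the builder extends a single path, the blocker sits at its tip and charges its full length. If she extends many paths, she pays a little for each, but for all of them. Surprisingly, she can nevertheless \textbf{travel almost for free}. The idea is to race many paths towards a final jump, which only the winner has to make. This saves a small fraction of the cost, and the saving compounds when we repeat it at many scales.

\begin{lemma}\label{game}
For each $\lambda_0\in(0,1/2]$ there is an integer $m\le\exp\bigl(C\lambda_0^{-2/\alpha}\log^2(1/\lambda_0)\bigr)$ with the following property. For any $P$ and $Q$, the builder can occupy $Q$ within $m$ rounds while paying at most $\lambda_0|P-Q|$. In every round, $w$ and $w\pm h$ lie within $2|P-Q|$ of $P$.
\end{lemma}
\begin{proof}
Call $(\lambda,m)$ \emph{achievable} if the conclusion holds with payment $\lambda|P-Q|$ and $m$ rounds. A single step shows that $(1,1)$ is achievable. For a large constant $C_1$, put
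\[ N=\lceil(C_1/\lambda_0)^{1/\alpha}\rceil,\quad \Delta=\frac1{10N^2},\quad \sigma=\frac{\lambda_0\Delta}{10N},\quad \theta=\frac{\Delta}{20N},\quad M=\Bigl\lceil\frac{16}{\sigma\theta^{1/\alpha}}\Bigr\rceil. \]
We claim that if $(\lambda,m)$ is achievable and $\lambda\ge\lambda_0$, then so is $(\lambda(1-\Delta/4),\,4NMm)$. Applying this $O(N^2\log(1/\lambda_0))$ times proves the lemma, as $NM$ is polynomial in $1/\lambda_0$.

Tolls scale linearly under similarities, so we may take $P=(0,0)$ and $Q=(2,0)$.

\emph{Setting up the race.} For $1\le i\le N$, \emph{lane} $i$ is the segment from $(0,i\sigma)$ to $t_i=(1,i\Delta)$. Its slope is at most $N\Delta\le1/10$. Since $(N\Delta)^2=\Delta/10$, its length is at most $1+\Delta/20$. Distinct lanes are at least $0.9\sigma$ apart, and $t_i$ is at least $0.9|i-j|\Delta$ from lane $j$. The builder first occupies the starts of the lanes, using $N$ steps of length $\sigma$. This costs at most $N\sigma\le\lambda\Delta/10$.

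Divide each lane into $M$ equal pieces. The builder crosses the pieces of a lane in order, each by a simulated game in which she uses the $(\lambda,m)$ strategy. A lane is \emph{finished} when all its pieces are crossed. For an unfinished lane $i$, let $P_i$ be the start of its current piece, and let $Z_i$ be the disc of radius $\sigma/3$ about $P_i$. These discs are disjoint.

Any move $(w,h)$ in the current game of lane $i$ has $w$ and $w\pm h$ within $\rho=4/M$ of $P_i$. In particular $|h|\le\rho$. We have $\rho\le\sigma/12$ and $(4\rho/\sigma)^\alpha\le\theta$. Hence, for $y\notin Z_i$,
\begin{equation}\label{far}
\tau(w,h;y)\le|h|\,(4|h|/\sigma)^\alpha\le\theta\,|h|\,(|h|/\rho)^\alpha\le\theta\,\tau(w,h;P_i).
\end{equation}

\emph{Running the race.} Suppose the blocker names $\mu$, and some unfinished lane has $\mu(Z_i)\le1/N$. Restrict $\mu$ to $Z_i$, add an atom of mass $\theta$ at $P_i$, and normalize. The builder feeds this measure to the simulated game of lane $i$, and makes the move that it returns. By (\ref{far}), her real payment is at most $1/N+\theta$ times the simulated payment. Over all lanes, such moves cost at most
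\[ N(1/N+\theta)\,\lambda(1+\Delta/20)=\lambda(1+\Delta/20)^2\le\lambda(1+\Delta/5). \]

\emph{The jump.} At some point, every unfinished lane has $\mu(Z_j)>1/N$, possibly because none is left. The set $F$ of finished lanes is then nonempty. Write $\mu=\mu_0+\sum_{j\notin F}\mu_j$, where $\mu_j$ has mass $1/N$ and lies in $Z_j$, and $\mu_0\ge0$ has mass $|F|/N$. Let $h=(\Delta,0)$.

For $i\in F$ and $y\in Z_j$, we have $|t_i-y|\ge|i-j|\Delta/2$. Therefore
\[ \sum_{j\notin F}\int\tau(t_i,h;y)\,d\mu_j(y)\le\frac{2\Delta}{N}\sum_{l=1}^N(2/l)^\alpha\le C\Delta N^{-\alpha}. \]
For any $y$, the $l$th nearest of the points $t_i$ is at least $(l-1)\Delta/2$ away. So $\sum_{i\in F}\tau(t_i,h;y)\le C\Delta N^{1-\alpha}$. The average of $\int\tau(t_i,h;y)\,d\mu_0(y)$ over $i\in F$ is thus at most $C\Delta N^{-\alpha}$. Taking $C_1$ large, there is a finished lane $i$ for which the step from $t_i$ to $t_i+h$ costs at most $\lambda\Delta/10$. The builder takes this step and abandons the other lanes.

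\emph{The last leg.} She goes from $t_i+h$ to $Q$ using the $(\lambda,m)$ strategy. This distance is at most $\sqrt{(1-\Delta)^2+\Delta/10}\le1-\Delta+\Delta/10$. Her total payment is at most
\[ \lambda\Bigl(\frac\Delta{10}+1+\frac\Delta5+\frac\Delta{10}+1-\Delta+\frac\Delta{10}\Bigr)=\lambda\Bigl(1-\frac\Delta4\Bigr)|P-Q|. \]
She uses at most $N+NMm+1+m\le4NMm$ rounds. All points $w$ and $w\pm h$ lie within $2$ of $P$ before the last leg, and within $4$ of $P$ during it. This proves the claim.
\end{proof}

We now let a mechanism play the blocker. Call a path $z_0,\dots,z_J$ \emph{interior} if, for each $j\ge1$, the disc of radius $2|z_j-z_{j-1}|$ about $z_{j-1}$ lies in the square.

\begin{lemma}\label{transfer}
Let $\eta\ge0$. Suppose every point of the square is within distance $\eta$ of $X$, and a strategy proof mechanism has gap at most $\eta$. Let $z_0,\dots,z_J$ be an interior path of Euclidean length $L$ with $z_0\in X$. Let $m$ be given by Lemma~\ref{game} for $\lambda\in(0,1/2]$, and let $n\ge Jm+2$. Then there are a profile $x$ and a number $V$ with $|D_x(z_j)-V|\le2\eta$ for all $j$, and
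\[ V\le D_{(z_0,\dots,z_0)}(z_0)+Ak\lambda L+8Jm\eta. \]
\end{lemma}
\begin{proof}
Put $V(x)=D_x(z_0)$, and consider a profile $x$ with agents $1$ and $2$ at $z_0$. For $i\ne1$ and $z\in X$, the gap and strategy proofness give
\begin{equation}\label{up}
V(x_{-i},z)\le D_{(x_{-i},z)}(z)+\eta\le D_x(z)+\eta.
\end{equation}
Agent $2$ cannot gain by reporting $z$, so $V(x)\le V(x_{-2},z)\le D_x(z)+\eta$. Since $D_x$ is $1$-Lipschitz,
\begin{equation}\label{down}
D_x(z)\ge V(x)-2\eta\quad\text{for every $z$ in the square.}
\end{equation}

Start with all agents at $z_0$, and use Lemma~\ref{game} for each step of the path in turn. The blocker names $\mu_x$, where $x$ is the current profile. We keep an agent within $\eta$ of every occupied point $w$, so that $D_x(w)\le V(x)+2\eta$. When the builder plays $(w,h)$ and pays $\pi$, inequalities (\ref{second}) and (\ref{down}) give
\[ D_x(w+h)\le V(x)+Ak\pi+6\eta. \]
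We then move an agent $i\ge3$ who has not yet moved to a point of $X$ within $\eta$ of $w+h$. By (\ref{up}), $V$ rises by at most $Ak\pi+8\eta$. After at most $Jm$ rounds, with payments totalling at most $\lambda L$, every $z_j$ is occupied.
\end{proof}

Our \textbf{main impossibility} follows. It does not assume anonymity, continuity or Pareto efficiency.

\begin{theorem}\label{lower}
For every $1<p<\infty$ and $k\ge1$, there is an integer $n_k$ with the following property. Let $n\ge n_k$, and let $X$ be the square or a grid $X_b$ with $2^b\ge n_k$. Then any unanimous and strategy proof mechanism with $k$ facilities has gap greater than $1/n_k$, and has Gini index at least $1/(8n_k^3)$ on some profile. For Euclidean distances, $n_k\le2^{Ck^5}$.
\end{theorem}
\begin{proof}
Let $g=\lceil\sqrt{2k}\rceil$, so that $2k\le g^2\le4k$, and let $s=1/(10g)$. Take $m$ from Lemma~\ref{game} for $\lambda=1/(32Ak^2)$. Put $n_k=\lceil400km/s\rceil$ and $\eta=1/n_k$. For $p=2$ we have $\alpha=0.9$, and so $\log n_k=O(k^{40/9}\log^2(2k))=O(k^5)$.

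Suppose the gap is at most $\eta$. Consider a $g\times g$ array of points with spacing $s$ and a corner at $z_0=(1/2,1/2)$. Visiting it row by row in alternating directions gives an interior path with $J\le4k$ and $L\le4ks$. By unanimity and Lemma~\ref{transfer}, there is a profile at which every point of the array has expected distance at most
\[ s/8+(32km+2)\eta<s/4. \]
But a facility is closer than $s/2$ to at most one point of the array. In every outcome, at least half of the points are therefore at distance $s/2$ or more. Their average expected distance is at least $s/4$, a contradiction.

For the Gini index, split the agents into $n_k$ blocks of size at least $n/(2n_k)$. Agents at a common location cannot gain by misreporting together, as we see by changing their reports one at a time \cite{lu}. Treating blocks as agents thus gives a unanimous and strategy proof mechanism for $n_k$ agents. On some profile, two blocks have utilities that differ by more than $1/(2n_k)$. Then $\sum_i\sum_j|u_i-u_j|\ge n^2/(4n_k^3)$, while $\sum_iu_i\le n$.
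\end{proof}

The Euclidean result carries over to higher dimensions. We keep the agents in a square and project $\mu_x$ onto its plane, which can only increase the tolls.

Theorem~\ref{easy} escapes this impossibility by ignoring the reports. We might hope for a compromise that is not unanimous, but still serves agents better when they are close together. In the limit, \textbf{there is no such compromise}. Let $v_k$ be the infimum of those $v$ for which some fixed lottery over $k$ facilities gives every point of the square expected distance exactly $v$. Put $v_k=\infty$ if there is no such lottery. The array above shows that $v_k\ge c/\sqrt k$, and Theorem~\ref{easy} shows that $v_k$ is finite for $k\ge4$.

\begin{theorem}\label{rigid}
Let $1<p<\infty$, $k\ge1$ and $v<v_k$. For all large enough $n$, every strategy proof and perfectly equitable mechanism on the square with $k$ facilities gives every agent expected distance greater than $v$ on every profile.
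\end{theorem}
\begin{proof}
Suppose this fails for arbitrarily large $n$, and fix $\epsilon>0$. Choose a finite set $Z$ in the open square that comes within $\epsilon$ of every point of the square. Using short steps, choose a closed interior path through $Z$. Let it have $J$ steps and length $L$. Choose $\lambda$ with $Ak\lambda L\le\epsilon$, and the corresponding $m$.

Take a mechanism for $n\ge Jm+2$ agents and a profile with common expected distance at most $v$. Some $z_0\in Z$ has expected distance at most $v+\epsilon$. Move the agents to $z_0$ one at a time. By strategy proofness, the expected distance of $z_0$ never rises. Lemma~\ref{transfer} with $\eta=0$ now gives a lottery whose expected distance is constant on $Z$ and at most $v+2\epsilon$ there. Over the square, it is at most $v+3\epsilon$ and varies by at most $2\epsilon$.

In each outcome $Y$, replace any facility of norm greater than $d(0,Y)+4$ by a copy of one nearest the origin. This changes no distance from the square. By Markov's inequality, the resulting lotteries are tight as $\epsilon\to0$, so a subsequence converges weakly. For each $z$, the function $d(z,Y)-d(0,Y)$ of $Y$ is bounded and continuous. The limit lottery thus has constant expected distance on the square. By Fatou's lemma, this constant is at most $v$. This contradicts $v<v_k$.
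\end{proof}

\section{Extra Facilities}

The bound in Theorem~\ref{lower} is tiny, and its proof uses a great many scales. We now show that both features are unavoidable. From here on, distances are Euclidean. Let $\mathrm{OPT}_K$ be the least maximum distance that $K$ facilities can achieve on the given profile.

\begin{theorem}\label{upper}
Let $K,b\ge1$ be integers, and let $X$ be the square or $X_b$. For any number of agents, there is an anonymous, unanimous and strategy proof mechanism with $O(Kb^8)$ facilities such that:
\begin{enumerate}
\item in every outcome, every agent is within $\mathrm{OPT}_K$ of a facility;
\item the agents' expected distances are within a factor $1+2^{-b}$ of each other;
\item if $X=X_b$, the mechanism is perfectly equitable.
\end{enumerate}
\end{theorem}

We call this mechanism \ghost. We first decide what expected distance each point should get, and then find a lottery that delivers it. The proof needs one lemma for each task. We start with the lottery.

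\subsection{Prescribing Expected Distances}

A \emph{bump} with centre $z_0$, radius $\delta$ and weight $w\ge0$ is a function $w\delta\,\varphi((z-z_0)/\delta)$. Here $\varphi$ is smooth, is supported in the unit disc, and has all partial derivatives of order $0$ to $6$ bounded by $1$ in absolute value. The next lemma says that a perturbed random lattice can reproduce bumps exactly, \textbf{however narrow they are} compared with the spacing of the facilities.

\begin{lemma}\label{realize}
There are constants $\gamma\in(0,1)$ and $w_0>0$ with the following property. Let $r>0$, and let $g$ be a finite sum of bumps of radius at most $16r$. Suppose the bumps centred in any disc of radius $r$ have total weight at most $w_0$. Then there is a random set $Y$ such that
\[ \E\,d(z,Y)=\gamma r+g(z)\quad\text{for all } z\in\mathbb R^2, \]
and every disc of radius $r$ always contains between $1$ and $C$ points of $Y$.
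\end{lemma}
\begin{proof}
By scaling, take $r=1$. Let $\hat f(\omega)=\int f(z)e^{-i\omega\cdot z}dz$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Let $S^m$ be the class of smooth functions whose derivatives of each order $j\ge0$ are $O(\langle\omega\rangle^{m-j})$. Put
\[ \Phi(y)=(1+|y|)^{-3},\qquad \Phi_\delta(y)=\delta^{-2}\Phi(y/\delta),\qquad \Psi(y)=|y|^{-1/2}\,\mathbf 1_{|y|\le1}. \]
We use two standard consequences of dyadic decomposition (see \cite[Chapter VI]{stein} for the method).

\begin{itemize}
\item[(S1)] If $f$ is smooth on $[0,\infty)$ with bounded support, then the transform of $f(|z|)$ differs from $-2\pi f'(0)\langle\omega\rangle^{-3}$ by a member of $S^{-5}$.
\item[(S2)] If $\hat q\in S^{-2}$, then $q$ is a function with $|q|\le C(\Phi+\Psi)$.
\end{itemize}
For (S1), note that $e^{-|z|}$ has transform $2\pi\langle\omega\rangle^{-3}$. Up to a Schwartz function, $f(|z|)+f'(0)e^{-|z|}$ is supported in the unit disc and has $j$th derivatives $O(|z|^{3-j})$. Its piece at $|z|\approx2^{-l}$ has transform $2^{-5l}\chi_l(2^{-l}\omega)$ with $\chi_l$ uniformly Schwartz, and these sum to a member of $S^{-5}$. For (S2), the piece of $q$ at frequency about $2^l$ is at most $C(1+2^l|y|)^{-3}$, and we sum over $l\ge0$.

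\emph{Adding one facility to a lattice.} Let $Y_0$ be a uniformly shifted square lattice, whose spacing $s$ has a fixed smooth density supported inside $(1/2,1)$. For every $z$, the distance $d(z,Y_0)$ is distributed as $\xi=s|U|<1$, with $U$ uniform on $[-1/2,1/2]^2$. Put $\kappa(t)=\E(\xi-t)_+$. For any random set $Y_1$ independent of $Y_0$,
\begin{equation}\label{add}
\E\,d(z,Y_0\cup Y_1)=\kappa(0)-\E\,\kappa(d(z,Y_1)).
\end{equation}
The function $\kappa$ vanishes for $t\ge1$. It is smooth for $t>0$ since $s$ has a smooth density. On $[0,1/4]$, we have $\kappa'(t)=-1+\pi t^2\,\E s^{-2}<0$. We also write $\kappa$ for the function $\kappa(|z|)$ on the plane.

We claim that $\hat\kappa>0$. The density of $|U|$ at $t$ is $t$ times a nonincreasing function. So the law of $\xi$ is a mixture of the densities $2t/\rho^2$ on $[0,\rho]$. Hence $\kappa$ is a mixture of the functions
\[ \bigl(2\rho/3-t+t^3/(3\rho^2)\bigr)\mathbf 1_{t\le\rho}. \]
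Each is proportional to the volume shared by two balls of diameter $\rho$ in $\mathbb R^3$ with centres $t$ apart (``Euclid's hat'' \cite{gneiting}). Its planar transform at $\omega$ is therefore a positive multiple of $\int|\widehat{\mathbf 1}_{\mathrm{ball}}(\omega,\omega_3)|^2d\omega_3$. This is positive, since the integrand vanishes only on a discrete family of spheres. The claim follows. With (S1), it gives $\hat\kappa\in S^{-3}$ and $\hat\kappa\ge c\langle\omega\rangle^{-3}$. Hence $1/\hat\kappa\in S^3$.

\emph{Adding a pair.} We cannot add a facility with negative probability, but a pair of facilities has nearly this effect at its midpoint. Let $u$ have a fixed smooth radial density supported inside $1/8<|u|<1/4$, and put
\[ \Pi(z)=\E\,\kappa(\min\{|z-u|,|z+u|\}). \]
Then $\Pi(z)=f(|z|)$, where $f(t)=2\,\E\bigl[\kappa(|(t,0)-u|)\mathbf 1_{u_1>0}\bigr]$. For $t\ge0$, the density of $u$ restricted to $u_1>0$ is smooth near the only singular point $u=(t,0)$ of the kernel. So $f$ is smooth on $[0,\infty)$. It has bounded support, and
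\[ a:=f'(0)=2\,\E\bigl[-\kappa'(|u|)(u_1/|u|)\mathbf 1_{u_1>0}\bigr]>0. \]
By (S1), $\hat\Pi+a\hat\kappa\in S^{-5}$. Dividing by $\hat\kappa$ and using (S2),
\begin{equation}\label{pair}
\Pi=-a\kappa+\kappa*q\qquad\text{with } |q|\le C(\Phi+\Psi).
\end{equation}

\emph{One bump.} Let $g$ have centre $0$, weight $1$ and radius $\delta\le16$. Then $g=\kappa*\sigma$, where $\hat\sigma(\omega/\delta)=\delta^3\hat\varphi(\omega)/\hat\kappa(\omega/\delta)$. Up to order three, the derivatives of $\delta^3/\hat\kappa(\omega/\delta)$ are at most $C\langle\omega\rangle^3$, and those of $\hat\varphi$ are at most $C\langle\omega\rangle^{-6}$. The derivatives of their product up to order three are thus bounded in $L^1$. This gives the first of the following estimates, for a constant $C_0$:
\[ |\sigma|\le C_0\Phi_\delta,\qquad |q|*\Psi\le C_0\Phi,\qquad |q|*\Phi_\delta\le C_0(\Phi+\Psi). \]
The second holds as $\Psi$ is square integrable with bounded support. For the third, split $\int|q(y')|\Phi_\delta(y-y')dy'$ at $|y'|=|y|/2$. The outer part is at most $C(\Phi+\Psi)(y/2)$. The inner part is at most $C\min(|y|^{-2},|y|^{-3})\min(|y|^{3/2},1)$. Both are at most $C(\Phi+\Psi)(y)$.

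Now put
\[ \nu=(C_0/a)\Phi_\delta+(C_0/a)^2\Psi,\qquad \mu=-\sigma+a\nu-q*\nu. \]
By (\ref{pair}), $\kappa*\mu+\Pi*\nu=-g$. The three estimates give $\mu\ge-C\Phi$ and $|\mu|+\nu\le C(\Phi_\delta+\Phi+\Psi)$. So the integral of $|\mu|+\nu$ over a unit square at distance $t$ from the origin is at most $C(1+t)^{-3}$.

\emph{The lottery.} For a general $g$, translate these functions and sum them with the weights of the bumps. We obtain $\kappa*\mu+\Pi*\nu=-g$, with $\nu\ge0$ and $\mu\ge-Cw_0$. The integral of $|\mu|+\nu$ over any unit square is at most $Cw_0$. For small $w_0$, the function $\mu'=\mu+1/50$ is nonnegative, and $\mu'+\nu$ has integral at most $1/25$ over any unit square.

Colour the integer unit squares by their coordinates modulo $5$, and pick one of the $25$ colours uniformly. In each square of this colour, independently do one of three things: add a single point $y$, with density $25\mu'(y)$; add a pair $y\pm u$, with density $25\nu(y)$; or, with the remaining probability, add nothing. Call the result $Y_1$. At most one addition comes within distance $1$ of any given point. So
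\[ \E\,\kappa(d(z,Y_1))=(\kappa*\mu'+\Pi*\nu)(z)=\tfrac1{50}\textstyle\int_{\mathbb R^2}\kappa-g(z). \]
By (\ref{add}), $Y=Y_0\cup Y_1$ has the required properties with $\gamma=\kappa(0)-\frac1{50}\int\kappa$. This lies in $(0,1)$, since $\int\kappa\le\pi\kappa(0)$.
\end{proof}

\subsection{Measuring Spread}

The common expected distance should grow with the spread of the agents. If an agent could lower it by hiding her location, we must put a bump there to cancel her gain. Lemma~\ref{realize} limits the total weight of such bumps. We therefore need a measure of spread that, at each scale, is \textbf{sensitive to only a few places}. We build it from a test of whether a set comes near the origin, perturbed by noise at every scale. The shifting argument in the proof is that of Kalai and Vempala \cite{kv} for following the perturbed leader.

Fix a large integer $B$ and put $\zeta=2^{-B}$. A number is \emph{dyadic} if it is an integer power of two. For dyadic $\delta$, a \emph{$\delta$-cell} is a square $[i\delta,(i+1)\delta)\times[j\delta,(j+1)\delta)$ with $i,j\in\mathbb Z$. For a $\delta$-cell $Q$, let $Q^+$ be the set of points at distance at most $10\delta$ from $Q$.

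\begin{lemma}\label{soft}
There is a function $W$ from compact subsets of the plane to $[0,1]$, monotone under inclusion, with the following properties. It equals $1$ on sets meeting the closed unit disc. It depends only on the points of norm less than $3$, and is $0$ if there are none. For finite $T$ and dyadic $\delta\in[\zeta,c/B^2]$,
\[ \sum_{\delta\text{-cells $Q$ meeting }T}\bigl(W(T\cup Q^+)-W(T)\bigr)\le CB^3\delta. \]
\end{lemma}
\begin{proof}
Let $\Lambda=C_0B$ for a large constant $C_0$, and let $\Omega=[-4,4)^2$. Give each cell $Q\subseteq\Omega$ with side $s_Q\in[\zeta,1/\Lambda]$ an independent exponential variable $\xi_Q$ of mean $1$. Put
\[ Z(z)=\sum_Q\xi_Q\,(s_Q-d(z,Q))_+,\qquad W(S)=\E\max_{z\in S}\bigl[\,2-|z|+\min(Z(z),1)\,\bigr]_0^1. \]
Here $[\cdot]_0^1$ truncates to $[0,1]$, and $W(\emptyset)=0$. Only the last property needs proof.

On each of the $64\cdot4^B$ cells of side $\zeta$ in $\Omega$, at most $9B$ terms of $Z$ are nonzero. Their variables sum to more than $\Lambda$ with probability at most $2^{9B}e^{-\Lambda/2}$. For large $C_0$, none of these sums exceeds $\Lambda$ with probability at least $1-\zeta^3$. Call this the good event. On it, $Z\le1$ on $\Omega$, and $H(z)=2-|z|+Z(z)$ is $2\Lambda$-Lipschitz on $\Omega$.

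We may ignore cells for which $Q^+$ has no point of norm less than $3$. The other sets $Q^+$ lie in $\Omega$, so we may also ignore points of $T$ outside $\Omega$. Let $s$ be dyadic with $24\Lambda\delta\le s<48\Lambda\delta$. For small $c$, we have $s\le1/\Lambda$. For an $s$-cell $Q'$ meeting $T$, let $E_{Q'}$ be the event that
\[ \max_{T\cap Q'}H>\max_TH-s. \]
Consider a $\delta$-cell $Q\subseteq Q'$ meeting $T$. Every point of $Q^+$ is within $12\delta$ of a point of $T\cap Q$. So, on the good event, adding $Q^+$ to $T$ raises the maximum of $H$ by at most $s$, and only if $E_{Q'}$ holds.

Adding $1$ to $\xi_{Q'}$ raises $H$ by $s$ on $Q'$, and does not change $H$ at distance $s$ or more from $Q'$. This shift maps $E_{Q'}$ into the event that every maximizer of $H$ on $T$ is at distance less than $s$ from $Q'$. It multiplies probabilities by $1/e$. At most nine of the latter events hold at once, so $\sum_{Q'}\Pr(E_{Q'})\le9e$. The sum in the lemma is therefore at most
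\[ 9e\,s\,(s/\delta)^2+64\delta^{-2}\zeta^3\le CB^3\delta. \qedhere \]
\end{proof}

\subsection{The Mechanism}

The last idea is to imagine a \emph{ghost} at each point: a tiny random disc of extra agents that contains the point. Each point is charged at least the spread of the reports together with its ghost, and reported points are charged exactly this. An agent then cannot gain by hiding, as her ghost reports her location anyway.

\begin{proof}[Proof of Theorem~\ref{upper}]
Put $B=2b+B_0$, $\zeta=2^{-B}$ and $\epsilon=c_1/B^4$. We choose the constant $c_1$ small enough, and then the integer constant $B_0$ large enough. The constants $C$ and $c$ below depend on neither.

\emph{The spread of the reports.} Let $T$ be the set of reported locations. Let $\rho$ be the largest number such that some $K+1$ points of $T$ are pairwise at least $\rho$ apart, with $\rho=0$ if $|T|\le K$. Then $\rho\le2\,\mathrm{OPT}_K$. A maximal subset of $T$ with pairwise distances greater than $\rho$ has at most $K$ points. So $K$ discs of radius $\rho$ cover $T$.

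For dyadic $R$ and compact $S$, define
\[ I_R(S)=\max\ \min_{0\le i\le K}W\bigl((S-a_i)/R\bigr), \]
where the maximum is over $a_0,\dots,a_K\in R\mathbb Z^2$ that are pairwise at least $10R$ apart. This is monotone in $S$ and has three properties.
\begin{itemize}
\item[(a)] If $R\le\rho/12$, then $I_R(T)=1$. To see this, round $K+1$ points of $T$ that are pairwise at least $\rho$ apart to $R\mathbb Z^2$.
\item[(b)] If $R\ge\rho/2$ and every point of $S$ is within $R$ of $T$, then $I_R(S)=0$. Otherwise each $a_i$ in some tuple is less than $4R$ from $T$. This gives $K+1$ points of $T$ pairwise more than $2R$ apart.
\item[(c)] For dyadic $\delta\in[\zeta R,cR/B^2]$, the sum of $I_R(T\cup Q^+)-I_R(T)$ over the $\delta$-cells meeting both $T$ and a given disc of radius $R$ is at most $CB^3\delta/R$. Indeed, the increase in $I_R$ is at most the sum of the increases in $W((\cdot-a)/R)$ over $a\in R\mathbb Z^2$. Only $O(1)$ points $a$ are affected, and Lemma~\ref{soft} applies to each.
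\end{itemize}
Call $R$ \emph{active} if $\rho/12<R<\rho/2$. At most three dyadic $R$ are active. Summing over all dyadic $R$, put $V=\epsilon\sum_RR\,I_R(T)$. By (a) and (b),
\[ \epsilon\rho/12\le V\le\epsilon\rho. \]

\emph{Ghosts.} Let $\Gamma_R(y)$ be the set of points of $X$ at distance at most $\zeta R$ from $y$. Let $u$ have a fixed smooth density supported in the unit disc. For any $z$ in the plane, define
\[ F_T(z)=\epsilon\sum_RR\;\E\,I_R\bigl(T\cup\Gamma_R(z+\zeta Ru)\bigr). \]
Write $F_T=V+\sum_Rg_R$, where $g_R\ge0$ is the increase that the ghost causes at scale $R$.

Let $t=d(z,T)$. The ghost lies within $t+2\zeta R$ of a point of $T$ nearest $z$. For $R\le\rho/12$, (a) gives $g_R=0$. For $R\ge\rho/2$, (b) gives $g_R(z)=0$ unless $R<2t$, so these scales contribute at most $4\epsilon t$. For active $R$, take a dyadic $\delta\in[t+\zeta R,2(t+\zeta R))$. The ghost lies in $Q^+$ for a $\delta$-cell $Q$ meeting $T$. Then $g_R(z)\le C\epsilon B^3\delta$, by (c) if $\delta\le cR/B^2$, and because $g_R\le\epsilon R$ otherwise. Altogether,
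\begin{equation}\label{lip}
0\le F_T(z)-V\le C\epsilon B^3(t+\zeta\rho)\le(t+\zeta\rho)/4.
\end{equation}

\emph{Strategy proofness.} We will construct a lottery, depending only on $T$, whose expected distance $D_T$ satisfies
\begin{equation}\label{goal}
D_T\ge F_T\ \text{ everywhere},\qquad D_T=F_T\ \text{ on }T.
\end{equation}
This gives strategy proofness. Suppose an agent at $z\in X$ reports $z'$, while the others report the set $S$. The ghost at $z$ always contains $z$, so $F_S(z)=F_{S\cup\{z\}}(z)$. By monotonicity,
\[ D_{S\cup\{z'\}}(z)\ge F_{S\cup\{z'\}}(z)\ge F_S(z)=F_{S\cup\{z\}}(z)=D_{S\cup\{z\}}(z). \]

If $\rho=0$, we open a facility at each point of $T$. Then $V=0$ and $D_T(z)=t$, so (\ref{goal}) follows from (\ref{lip}). In particular, the mechanism is unanimous.

Now suppose $\rho>0$, and put $r=V/\gamma$. Our choice of constants ensures that $\zeta\rho\le r\le\rho/16$, and that $4r\le cR/B^2$ for every active $R$, with $c$ as in (c). If $t<4r$, then $2t<\rho/2$. So only active scales contribute to $F_T(z)-V$ at such points.

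\emph{Covering by bumps.} Fix an active $R$ and put $\delta_0=\zeta R\le r$. For each dyadic $\delta\in[\delta_0,4r]$ and each $\delta$-cell $Q$ meeting $T$, let
\[ w_Q=\frac{\epsilon R}{\delta}\bigl(I_R(T\cup Q^+)-I_R(T)\bigr). \]
The function $y\mapsto\epsilon R\,(I_R(T\cup\Gamma_R(y))-I_R(T))$ takes values in $[0,\delta w_Q]$ within $9\delta$ of $Q$. The function $g_R$ is its convolution with a smooth probability density of width $\delta_0$. Hence $g_R\le\delta w_Q$ within $8\delta$ of $Q$. If $\delta=\delta_0$, the derivatives of $g_R$ of order $j\le6$ are also at most $Cw_Q\delta_0^{1-j}$ there.

We use two families of smooth cutoffs. They take values in $[0,1]$, and a cutoff belonging to a $\delta$-cell has $j$th derivatives at most $C\delta^{-j}$ for $j\le6$.
\begin{itemize}
\item For the $\delta_0$-cells $Q$ meeting $T$, take cutoffs $\chi_Q$ supported within $2\delta_0$ of $Q$, which sum to $1$ within $\delta_0$ of $T$. Form the functions $\chi_Qg_R$.
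\item For each $\delta$ and $Q$ as above, consider the set of $z$ with $d(z,Q)\le2\delta$ and $d(z,T)\ge\delta$. Take a cutoff $\psi_Q$ that equals $1$ on this set and is supported within $\delta/2$ of it. Form the function $\delta w_Q\psi_Q$.
\end{itemize}
Each function formed is a nonnegative bump of radius $4\delta\le16r$ and weight at most $Cw_Q$, with the same centre as $Q$. The first family sums to $g_R$ where $t\le\delta_0$. The second family vanishes on $T$. If $\delta_0\le t<4r$, take the dyadic $\delta$ with $\delta\le t<2\delta$, and the $\delta$-cell $Q$ containing a point of $T$ nearest $z$. Then $\delta w_Q\psi_Q(z)\ge g_R(z)$.

Let $g$ be the sum of all these bumps over the active scales. We have shown that $V+g\ge F_T$ where $t<4r$, with equality on $T$. Each active scale uses at most $B$ values of $\delta$. By (c), the bumps centred in any disc of radius $r$ have total weight at most $C\epsilon B^4=Cc_1\le w_0$.

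\emph{Opening the facilities.} Draw $Y$ from Lemma~\ref{realize}, so that $\E\,d(z,Y)=V+g(z)$. Open facilities at those points of $Y$ within $r$ of $T$. Discarding the other points changes no distance from $T$, and reduces no other distance. So (\ref{goal}) holds where $t<4r$. Where $t\ge4r$, (\ref{lip}) gives
\[ F_T(z)\le r+(t+r)/4\le t-r\le D_T(z). \]
This proves (\ref{goal}). The facilities lie in $K$ discs of radius $\rho+r$, so there are $O(K\rho^2/r^2)=O(K/\epsilon^2)=O(Kb^8)$ of them. Every agent is always within $r\le\rho/16\le\mathrm{OPT}_K$ of one.

\emph{Equitability.} By (\ref{lip}) and (\ref{goal}), every agent's expected distance lies between $V$ and $V(1+CB^32^{-B})\le V(1+2^{-b})$. Finally, suppose $X=X_b$ and $z\in T$. At an active scale, the ghost lies within $2\zeta R<\zeta\rho<2^{-b}$ of $z$, and so is just $\{z\}$. Hence $D_T(z)=F_T(z)=V$.
\end{proof}

We can now say how equitable strategy proof mechanisms can be. Let $G^*(k)$ be the infimum of those $g$ such that, for every $n$, some unanimous and strategy proof mechanism on the square with $k$ facilities has Gini index at most $g$ on all profiles. Let $k^*(b)$ be the least $k$ such that, for every $n$, some unanimous and strategy proof mechanism on $X_b$ with $k$ facilities is perfectly equitable.

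\begin{theorem}\label{main}
For Euclidean distances and all large enough $k$ and $b$,
\[ 2^{-Ck^5}\le G^*(k)\le2^{-ck^{1/8}}\qquad\text{and}\qquad c\,b^{1/5}\le k^*(b)\le C\,b^8. \]
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{lower}. For the second, note that perfect equitability on $X_b$ for every $n$ requires $2^b<n_k\le2^{Ck^5}$. The upper bounds follow from Theorem~\ref{upper} with $K=1$. For the first, take $b=\lfloor ck^{1/8}\rfloor$. Distances are at most $\mathrm{OPT}_1<1$. Utilities are therefore at least $1/2$ and differ by at most $2^{-b-1}$, so $G\le2^{-b}$.
\end{proof}

\section{Related Work}

Approximate mechanism design for facility location began with Procaccia and Tennenholtz \cite{pt}, and is surveyed by Chan \emph{et al.} \cite{survey}. Our starting point is the work of Walsh \cite{walsh} on the Gini index of realized utilities on an interval. He also points to the line as a stepping stone to higher dimensions. Theorems~\ref{easy} and~\ref{lower} show that, for perfect equitability in expectation, this step succeeds in an $\ell_p$ plane exactly when $p\in\{1,\infty\}$. Other measures of inequality studied on the line include maximum envy \cite{cai} and the envy ratio \cite{ding}.

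The closest positive result is the \textsc{Equal Cost} mechanism of Fotakis and Tzamos \cite{ft}. It equalizes expected costs on the line for any number of facilities and any concave cost function. It is group strategy proof and $2$-approximates the maximum cost. They also treat the circle, and give negative results for convex costs on the line. We borrow their approach of choosing a common cost and then finding a lottery that realizes it. We know of no earlier result on whether strategy proof mechanisms with several facilities can equalize expected distances in the Euclidean plane.

Barak and Talgam-Cohen \cite{btc} study the maximum expected distance to one facility. In the Euclidean plane, they show that the best approximation ratio lies between about $1.09$ and $1.598$. Their lower bounds build a bad profile adaptively, as do those of Gomes \emph{et al.} \cite{gomes} and Hastings and Ivkov \cite{hi} for the expected maximum distance, and the earlier bound of Alon \emph{et al.} \cite{alon} on trees. These arguments drive up the distance to a single facility. Our construction is also adaptive, but it holds the common distance down until no placement of $k$ facilities can deliver it.

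\section{Conclusions}

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}\hline
 & lower bound & upper bound\\ \hline
\multicolumn{3}{|l|}{Facilities needed for perfect equitability}\\ \hline
line \cite{ft} & $1$ & $1$\\
square, $\ell_1$ or $\ell_\infty$ & $1$ & $1$\\
square, $\ell_p$ with $1<p<\infty$ & no finite number suffices & --\\
$b$-bit grid, Euclidean & $\Omega(b^{1/5})$ & $O(b^8)$\\ \hline
\multicolumn{3}{|l|}{Gini index of expected utilities with $k$ facilities}\\ \hline
line \cite{ft} & $0$ & $0$\\
square, Euclidean & $2^{-O(k^5)}$ & $2^{-\Omega(k^{1/8})}$\\ \hline
\end{tabular}
\caption{What unanimous and strategy proof mechanisms can guarantee for every number of agents. In the planar rows, facilities may lie outside the square.}
\end{table}

We have shown that, in the Euclidean plane, no fixed number of facilities lets a unanimous and strategy proof lottery treat arbitrarily many agents exactly equally. The inequality that remains decays like a stretched exponential in the number of facilities. Equivalently, each additional bit of equality needs only polynomially many more facilities. Table~1 collects the bounds.

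Several questions remain. We have not tried to optimize the exponents, and they do not match. Our mechanism is specific to the Euclidean plane. Its constants are large, it may open facilities just outside the square, and we have not considered how to sample its lottery efficiently. It would also be useful to know the best Gini index for small numbers of facilities, where our bounds say little beyond the fact that it is positive.

\end{document}
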